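\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}_{n}}
\newcommand{\one}{\bm{1}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\hL}{\hat{\Lambda}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hsigma}{\hat{\sigma}}
\newcommand{\teta}{\tilde{\eta}}
\newcommand{\e}{\varepsilon}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\cv}{cv}
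\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Robust Coverage for Weighted Estimands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Weighted averages of heterogeneous effects depend on the weights. Vilfort (2026) constructs a confidence interval that covers each weighted average in a class with probability at least $1-(\alpha+\beta)$. The guarantee holds in finite samples in a normal model, and uniformly in large samples when the covariance matrix, the weights, and the class are estimated. I give a short, self-contained proof. Its main ingredient is one elementary lemma on the noncentral chi-squared pivot, applied once to the heterogeneity bound and once to the interval. The proof treats bounded and diverging heterogeneity together. It uses neither a normal approximation to the noncentral chi-squared distribution nor consistency of the estimated class, and it holds under weaker assumptions than the original.
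\end{abstract}

\section{Introduction}

Event studies and multisite experiments are usually summarized by a weighted average of $K$ group-level effects. A reader who prefers other weights has another estimand in mind, and the reported confidence interval (CI) need not cover it. Vilfort (2026) addresses this with a \textit{robust CI}. The construction computes a level $1-\beta$ upper confidence bound (UCB) for effect heterogeneity, converts it into a bound on bias over a class of weights, and enlarges a level $1-\alpha$ critical value accordingly. The main result of that paper is that every estimand in the class is then covered with probability at least $1-(\alpha+\beta)$.

With normal estimates and known inputs, the original proof is already short. The work lies in the general statement, in Section 5.7 of that paper, which allows estimated inputs and is uniform over distributions. There, heterogeneity measured in standard errors may stay bounded or diverge at any rate. When it diverges, it magnifies small errors in the covariance matrix and the weights, and these errors may be correlated with the estimates. The original proof separates the bounded and diverging regimes twice, for the UCB and again for the CI. For the UCB it uses the normal approximation of Seri (2015). For the CI it uses Hausdorff consistency of the estimated class, consistency of the maximum distance between weights, and a further three-case analysis of folded normal critical values. In all, it draws on four auxiliary asymptotic propositions and four lemmas. I know of no other proof.

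In this paper, I replace that argument with two observations. The first is that the CDF of a statistic, evaluated at the statistic, is unchanged by shifting and positive rescaling. I may therefore replace the noncentral chi-squared statistic $\norm{x+v}^{2}$ with
\[
\frac{\norm{x}^{2}+2v'x}{1+\norm{v}}.
\]
However large $v$ is, the coefficients of this polynomial in $x$ stay in a compact set that excludes zero. One application of the continuous mapping theorem then shows that the pivot tolerates any error in $v$ that is small relative to $1+\norm{v}$. This is Lemma \ref{lem:pivot}, and in dimension $K-1$ it gives the UCB.

The second observation is that the CI can miss only when its bias bound exceeds the actual bias by at most $O_{p}(1)$. On that event, an error that is small relative to the bound is also small relative to one plus the size of the bias. So Lemma \ref{lem:pivot} applies again, now in dimension one, and gives the CI. This is Lemma \ref{lem:miss}.

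The procedures and coverage statements are due to Vilfort (2026). From the original proof I keep the Cauchy--Schwarz bound, the union bound, the convexity argument showing that the class does not collapse, and the idea of measuring heterogeneity in the estimated metric. The last choice matters: Kang et al.\ (2021) show that chi-squared intervals can undercover the population noncentrality when the covariance is estimated. Vilfort's optimality results are separate from coverage, and I neither use nor reprove them.

Several other ideas have precedents. Inverting the noncentral chi-squared CDF is classical (Kent and Hainsworth, 1995), as is spending part of the error level on a nuisance parameter (Berger and Boos, 1994). The folded normal critical value is the one used by Armstrong and Koles\'ar (2018). Transforming a statistic by its estimated CDF is the prepivoting of Beran (1987), and Andrews, Cheng and Guggenberger (2020) give a general account of uniformity through subsequences. Closest to Lemma \ref{lem:pivot} are S\'anchez-Becerra (2023), who inverts the CDF of a linear-plus-quadratic Gaussian approximation for inference on the variance of treatment effects, and Ekvall and Bottai (2021), who obtain uniform coverage by extending a test statistic continuously to singular parameter values. My contribution is the reduction of both halves of the coverage result to one continuity argument.

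Section \ref{sec:setting} defines the procedures, Section \ref{sec:validity} states the results, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:proofs} and \ref{app:lemmas} contain the proofs and the two lemmas. Appendix \ref{app:largeK}, which the main proof does not use, treats the extension to growing $K$.

\section{Model Setting}\label{sec:setting}

Fix $K\geq2$ and $\alpha,\beta\in(0,1)$, and let $\W=\{w\in\R^{K}:\one'w=1\}$. The estimands are $\lambda'\theta$, where $\theta\in\R^{K}$ is unknown and $\lambda\in\W$. A sample of size $n$ yields estimates $\htheta$, a positive definite estimate $\hSigma$ of the covariance of $Z=\sqrt{n}(\htheta-\theta)$, centering weights $\hw\in\W$, and a nonempty compact class $\hL\subseteq\W$. I usually suppress the index $n$. I write $\norm{x}_{V}=\sqrt{x'Vx}$, use $\phi$, $\Phi$, and $z_{p}$ for the standard normal density, CDF, and quantiles, and let $G$ denote a standard normal vector of the relevant dimension.

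\subsection{Bounding the Difference in Estimands}

For positive definite $V$, the \textit{heterogeneity} of $x\in\R^{K}$ is $H_{V}(x)=\min_{\gamma\in\R}\norm{x-\gamma\one}_{V^{-1}}$. If $\lambda,w\in\W$, then $(\lambda-w)'x=(\lambda-w)'(x-\gamma\one)$ for every $\gamma$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
|(\lambda-w)'x|\leq\norm{\lambda-w}_{V}\,H_{V}(x).
\end{equation}
Fix a $(K-1)\times K$ matrix $C$ of full row rank with $C\one=0$. Then
\begin{equation}\label{eq:contrast}
H_{V}(x)=\norm{(CVC')^{-1/2}Cx}.
\end{equation}
Indeed, $H_{V}(x)$ is the distance from $V^{-1/2}x$ to the line spanned by $V^{-1/2}\one$, and the rows of $(CVC')^{-1/2}CV^{1/2}$ are an orthonormal basis for the orthogonal complement of that line.

\subsection{Heterogeneity UCB}

For $r,\eta\geq0$, let $F_{k}(r;\eta)=\Prob{\norm{G+v}\leq r}$, where $v\in\R^{k}$ is any vector of length $\eta$. This is the noncentral chi-squared CDF on the square-root scale. It is continuous, strictly increasing in $r$, and tends to zero as $\eta\to\infty$. For $r>0$ it is strictly decreasing in $\eta$. To see this, put $v$ on the first axis, condition on the other coordinates of $G$, and note that $\Phi(s-\eta)-\Phi(-s-\eta)$ has $\eta$-derivative $\phi(s+\eta)-\phi(s-\eta)<0$ for $s,\eta>0$.

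The normalized heterogeneities of the estimates and of the parameters are
\[
R=\sqrt{n}\,H_{\hSigma}(\htheta),\qquad \hat h=\sqrt{n}\,H_{\hSigma}(\theta).
\]
The \textit{heterogeneity UCB} $\teta$ is zero if $F_{K-1}(R;0)\leq\beta$, and otherwise solves $F_{K-1}(R;\teta)=\beta$. By monotonicity, for every $\eta>0$,
\begin{equation}\label{eq:invert}
\eta\leq\teta\quad\Longleftrightarrow\quad F_{K-1}(R;\eta)\geq\beta.
\end{equation}

\subsection{Robust CI}

Let $\cv(b)$ be the $(1-\alpha)$-quantile of $|N(b,1)|$, so that $F_{1}(\cv(b);b)=1-\alpha$. Define
\[
\hsigma=\norm{\hw}_{\hSigma},\qquad
\hat D=\max_{\lambda\in\hL}\norm{\lambda-\hw}_{\hSigma},\qquad
\hat b=\frac{\teta\hat D}{\hsigma},\qquad
t(\tau)=\frac{\sqrt{n}(\hw'\htheta-\tau)}{\hsigma}.
\]
Here $\hat b$ is the bias bound in units of standard errors. In this notation, Vilfort's robust CI is
\[
CI^{*}=
\begin{cases}
\{\tau:|t(\tau)|\leq\cv(\hat b)\}, & \text{two-sided},\\
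\{\tau:t(\tau)\geq-z_{1-\alpha}-\hat b\}, & \text{upper one-sided},\\
\{\tau:t(\tau)\leq z_{1-\alpha}+\hat b\}, & \text{lower one-sided}.
\end{cases}
\]
All results below apply to each of the three versions.

\section{Uniform Asymptotic Validity}\label{sec:validity}

\subsection{Environment}

The sample has distribution $P\in\cP$, under which probabilities are computed. Each $P$ determines the parameters $\theta$, a positive definite matrix $\Sigma$, weights $w\in\W$, and a nonempty target class $\Lambda_{0}\subseteq\W$. ``Uniformly'' means uniformly over $P\in\cP$.

\begin{assumption}\label{ass:CLT}
$\sup_{u\neq0}\sup_{x\in\R}\left|\Prob{u'Z/\norm{u}_{\Sigma}\leq x}-\Phi(x)\right|\to0$ uniformly.
\end{assumption}

\begin{assumption}\label{ass:cov}
$\norm{\hSigma-\Sigma}\pto0$ uniformly, and the eigenvalues of $\Sigma$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$ or $P$.
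\end{assumption}

\begin{assumption}\label{ass:weights}
$\norm{\hw-w}\pto0$ uniformly, and $\norm{w}$ is bounded over $n$ and $P$.
\end{assumption}

\begin{assumption}\label{ass:relative}
$\norm{\hw-w}_{\hSigma}/\hat D\pto0$ uniformly, where $0/0=0$ and $c/0=\infty$ for $c>0$.
\end{assumption}

Assumptions \ref{ass:CLT}--\ref{ass:weights} are those of Vilfort (2026, Sections 5.1--5.2), except that I do not require $\theta$ to be bounded. Assumption \ref{ass:relative} replaces that paper's two assumptions on the class, and Section \ref{sec:original} shows that it follows from them. It holds for any class when the centering weights are known.

\subsection{Validity of the Heterogeneity UCB}

\begin{proposition}\label{prop:UCB}
Under Assumptions \ref{ass:CLT} and \ref{ass:cov}, $\mathbb{P}\{\hat h\leq\teta\}\to1-\beta$ uniformly over those $P\in\cP$ for which $\theta$ is not a multiple of $\one$. For all other $P$, the probability equals one.
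\end{proposition}

\begin{proof}
See Appendix \ref{app:UCB}.
\end{proof}

This is the asymptotic exactness of the UCB stated in Vilfort (2026, Section 5.6).

\subsection{Validity of the Robust CI}

As in the original statement, each target must belong to the estimated class with high probability:
\begin{equation}\label{eq:contain}
\lim_{n\to\infty}\inf_{P\in\cP}\inf_{\lambda\in\Lambda_{0}}\mathbb{P}\{\lambda\in\hL\}=1.
\end{equation}
The following is the main result.

\begin{proposition}\label{prop:CI}
Under Assumptions \ref{ass:CLT}--\ref{ass:relative} and condition \eqref{eq:contain},
\begin{equation}\label{eq:coverage}
\liminf_{n\to\infty}\inf_{P\in\cP}\inf_{\lambda\in\Lambda_{0}}\Prob{\lambda'\theta\in CI^{*}}\geq1-(\alpha+\beta).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix \ref{app:CI}.
\end{proof}

\begin{remark}[Role of Assumption \ref{ass:relative}]
The assumption cannot simply be dropped. Take $K=2$, $Z\sim N(0,I)$, $\hSigma=\Sigma=I$, $\theta=(1,-1)'$, $w=\one/2$, and $\hL=\Lambda_{0}=\{w\}$. Let
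\[
\hw=w+n^{-1/4}\operatorname{sign}(w'\htheta)\,(1,-1)'.
\]
Assumptions \ref{ass:CLT}--\ref{ass:weights} and \eqref{eq:contain} hold. The $p$-quantile of $|N(b,1)|$ is $b+z_{p}+o(1)$ as $b\to\infty$, so $\teta=\sqrt{2n}+O_{p}(1)$ and
\[
\cv(\hat b)=\frac{2n^{1/4}}{\hsigma}+z_{1-\alpha}+o_{p}(1),\qquad
|t(w'\theta)|=\frac{2n^{1/4}}{\hsigma}+|\sqrt{2}\,w'Z|+o_{p}(1).
\]
If $\beta<\alpha<1/2$, two-sided noncoverage therefore tends to $2\alpha>\alpha+\beta$. Assumption \ref{ass:relative} plays a role similar to that of the superefficiency condition that Stoye (2009) identifies in intervals for partially identified parameters.
\end{remark}

\subsection{Recovering the Original Statements}\label{sec:original}

Call the class \textit{regular} if it satisfies the two assumptions on classes in Vilfort (2026, Section 5.2), which are as follows.
\begin{itemize}
\item $\hL=\Lambda(\hat S)$ for a statistic $\hat S$ with values in a metric space. It is uniformly consistent for a value $S$ in a fixed compact set $\bbS$, and $\mathbb{P}\{\hat S\in\bbS\}\to1$ uniformly.
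\item For $S\in\bbS$, $\Lambda(S)=\{\lambda\in\bbW:g(\lambda,S)\leq0\}$, where $\bbW\subseteq\W$ is compact and convex with positive diameter. The function $g$ is continuous and convex in $\lambda$, and Lipschitz in $S$ uniformly over $\lambda$. For some $\delta>0$, every $S\in\bbS$ has a point $\lambda^{\circ}(S)\in\bbW$ with $g(\lambda^{\circ}(S),S)\leq-\delta$.
\end{itemize}
That paper's default center is $w^{*}(\hSigma,\hat S)$, where the \textit{minimax-bias weights} $w^{*}(V,S)$ minimize $\max_{\lambda\in\Lambda(S)}\norm{\lambda-\bar w}_{V}$ over $\bar w\in\Lambda(S)$.

\begin{proposition}\label{prop:original}
\leavevmode
\begin{enumerate}
\item[(i)] For a regular class, Assumptions \ref{ass:cov} and \ref{ass:weights} imply Assumption \ref{ass:relative}. Hence \eqref{eq:coverage} holds under Assumptions \ref{ass:CLT}--\ref{ass:weights} and \eqref{eq:contain}.
\item[(ii)] Suppose $\htheta\sim N(\theta,\Sigma)$, and compute $CI^{*}$ with $n=1$ and known $(\hSigma,\hw,\hL)=(\Sigma,w,\Lambda)$. Then $\Prob{\lambda'\theta\in CI^{*}}\geq1-(\alpha+\beta)$ for all $\theta$ and all $\lambda\in\Lambda$.
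\item[(iii)] For a regular class, under Assumption \ref{ass:cov}, the weights $\hw=w^{*}(\hSigma,\hat S)$ and $w=w^{*}(\Sigma,S)$ satisfy Assumption \ref{ass:weights}.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:original}.
\end{proof}

Part (i) is the coverage result of Vilfort (2026, Section 5.7), and part (ii) is its finite-sample version, Proposition 6 of that paper. Part (iii) is not needed for either. It confirms that the default center meets the hypotheses.

\section{Conclusion}\label{sec:conclusion}

The robust CI rests on two inversions of the same pivot, one in dimension $K-1$ and one in dimension one. After rescaling, that pivot is continuous on a compact set that includes infinite noncentrality, so small and large heterogeneity need no separate treatment. The proof also shows what coverage requires of the estimated class. It need not be convex or converge. It suffices that it contain each target with high probability, and that the error in the centering weights be small relative to their maximum distance from the class.

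\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Andrews, D. W. K., X. Cheng, and P. Guggenberger. 2020. ``Generic results for establishing the asymptotic size of confidence sets and tests.'' \textit{Journal of Econometrics}, 218(2): 496--531.

Armstrong, T. B., and M. Koles\'ar. 2018. ``Optimal inference in a class of regression models.'' \textit{Econometrica}, 86(2): 655--683.

Beran, R. 1987. ``Prepivoting to reduce level error of confidence sets.'' \textit{Biometrika}, 74(3): 457--468.

Berge, C. 1963. \textit{Topological Spaces}. Oliver and Boyd.

Berger, R. L., and D. D. Boos. 1994. ``P values maximized over a confidence set for the nuisance parameter.'' \textit{Journal of the American Statistical Association}, 89(427): 1012--1016.

Ekvall, K. O., and M. Bottai. 2021. ``Confidence regions near singular information and boundary points with applications to mixed models.'' arXiv:2103.10236.

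Kang, K., K. Armstrong, S. Avery, M. McHugo, S. Heckers, and S. Vandekar. 2021. ``Accurate confidence interval estimation for non-centrality parameters and effect size indices.'' arXiv:2111.05966.

Kent, J. T., and T. J. Hainsworth. 1995. ``Confidence intervals for the noncentral chi-squared distribution.'' \textit{Journal of Statistical Planning and Inference}, 46(2): 147--159.

S\'anchez-Becerra, A. 2023. ``Robust inference for the treatment effect variance in experiments using machine learning.'' arXiv:2306.03363.

Seri, R. 2015. ``A tight bound on the distance between a noncentral chi square and a normal distribution.'' \textit{IEEE Communications Letters}, 19(11): 1877--1880.

Stoye, J. 2009. ``More on confidence intervals for partially identified parameters.'' \textit{Econometrica}, 77(4): 1299--1315.

Vilfort, V. 2026. ``Robust inference for weighted estimands.'' arXiv:2607.07524.
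\par
\endgroup

\appendix

\section{Proofs of Results}\label{app:proofs}

Uniform limits can be checked along arbitrary sequences. I therefore fix any sequence $P_{n}\in\cP$ and any sequence of targets $\lambda=\lambda_{n}\in\Lambda_{0}(P_{n})$, and take all limits along them. The two lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Proposition \ref{prop:UCB}}\label{app:UCB}

Let $M=C\Sigma C'$ and $J=(C\hSigma C')^{-1/2}M^{1/2}$. By Assumption \ref{ass:cov}, $M$ stays in a compact set of positive definite matrices and $J\pto I$. Put
\[
X=JM^{-1/2}CZ,\qquad v=\sqrt{n}\,M^{-1/2}C\theta,\qquad \hat v=Jv.
\]
Then $\hat v-v=o_{p}(1+\norm{v})$, and $X\dto N(0,I_{K-1})$ by Assumption \ref{ass:CLT}, the Cram\'er--Wold device, and Slutsky's theorem. By \eqref{eq:contrast}, $R=\norm{X+\hat v}$ and $\hat h=\norm{\hat v}$. Lemma \ref{lem:pivot} gives
\[
\mathbb{P}\{F_{K-1}(R;\hat h)\geq\beta\}\to1-\beta.
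\]
If $\theta$ is not a multiple of $\one$, then $\hat h>0$, and this event equals $\{\hat h\leq\teta\}$ by \eqref{eq:invert}. Otherwise $\hat h=0\leq\teta$. \qed

\subsection{Proof of Proposition \ref{prop:CI}}\label{app:CI}

Let $\sigma=\norm{w}_{\Sigma}$ and define
\begin{equation}\label{eq:Td}
T=\frac{\hw'Z}{\hsigma},\qquad
\hat d=\frac{\sqrt{n}(\hw-\lambda)'\theta}{\hsigma},\qquad
d=\frac{\sqrt{n}(w-\lambda)'\theta}{\sigma},
\end{equation}
so that $t(\lambda'\theta)=T+\hat d$ and $d$ is nonrandom. Since $\norm{w}\geq K^{-1/2}$, $\sigma$ is bounded away from zero. Assumptions \ref{ass:CLT}--\ref{ass:weights} thus give $Z=O_{p}(1)$, $\sigma/\hsigma\pto1$, and $T\dto N(0,1)$. If $\e_{n}\to0$ slowly enough, then by Proposition \ref{prop:UCB}, condition \eqref{eq:contain}, and Assumption \ref{ass:relative}, the event
\[
E=\Big\{\hat h\leq\teta,\quad\lambda\in\hL,\quad|\sigma/\hsigma-1|\leq\e_{n},\quad\norm{\hw-w}_{\hSigma}\leq\e_{n}\hat D\Big\}
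\]
satisfies $\limsup\mathbb{P}(E^{c})\leq\beta$. On $E$, two applications of \eqref{eq:CS} with $V=\hSigma$ give
\[
|\hat d|\leq\frac{\hat h\hat D}{\hsigma}\leq\hat b,\qquad
|\hat d-d|=\left|\Big(\frac{\sigma}{\hsigma}-1\Big)d+\frac{\sqrt{n}(\hw-w)'\theta}{\hsigma}\right|\leq\e_{n}(|d|+\hat b).
\]
By the first bound, on $E$ the upper CI misses only if $T<-z_{1-\alpha}$, and the lower CI only if $T>z_{1-\alpha}$. Each of these events has limiting probability $\alpha$. For the two-sided CI, the two bounds verify the hypotheses of Lemma \ref{lem:miss}. So for each version, $\limsup\mathbb{P}(E\cap\{\lambda'\theta\notin CI^{*}\})\leq\alpha$. Adding $\mathbb{P}(E^{c})$ proves \eqref{eq:coverage}. \qed

\subsection{Proof of Proposition \ref{prop:original}}\label{app:original}

(i) The function $g$ is jointly continuous on the compact set $\bbW\times\bbS$, so $g\leq\bar g$ for some $\bar g\geq0$. With $s=\delta/(\delta+\bar g)$, convexity gives $(1-s)\lambda^{\circ}(S)+s\bbW\subseteq\Lambda(S)$ for every $S\in\bbS$. Whenever $\hat S\in\bbS$, the triangle inequality therefore yields
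\[
2\hat D\geq e_{\min}(\hSigma)^{1/2}\diam(\hL)\geq e_{\min}(\hSigma)^{1/2}\,s\diam(\bbW),
\]
where $e_{\min}$ is the smallest eigenvalue. So $\hat D$ exceeds a positive constant with probability tending to one, while $\norm{\hw-w}_{\hSigma}\pto0$.

(ii) For each $n$, use estimates $\htheta/\sqrt{n}$ and parameters $\theta/\sqrt{n}$, with the same $(\Sigma,w,\Lambda)$ and with $\Lambda_{0}=\Lambda$. The hypotheses of Proposition \ref{prop:CI} hold trivially, and the coverage event does not depend on $n$.

(iii) The correspondence $S\mapsto\Lambda(S)$ on $\bbS$ has a closed graph and nonempty values in the compact set $\bbW$, so it is upper hemicontinuous. It is also lower hemicontinuous: each $\lambda\in\Lambda(S)$ is the limit as $s\downarrow0$ of the strictly feasible points $(1-s)\lambda+s\lambda^{\circ}(S)$, and each of these stays feasible near $S$. The minimizer $w^{*}(V,S)$ is unique, because the squared objective is $\bar w'V\bar w$ plus a maximum of affine functions of $\bar w$.

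The maximum theorem (Berge, 1963) states that optimizing a continuous function over a continuous correspondence with nonempty compact values gives a continuous value, and a continuous optimizer if the optimizer is unique. Applied to the inner and then the outer problem, it shows that $w^{*}$ is continuous, hence uniformly continuous on compact sets. With probability tending to one, $(\hSigma,\hat S)$ and $(\Sigma,S)$ lie in a fixed compact subset of its domain, so $\hw-w\pto0$. Finally, $w\in\bbW$ is bounded. \qed

\section{Supplementary Lemmas}\label{app:lemmas}

Neither lemma restricts the dependence among its random variables.

\begin{lemma}\label{lem:pivot}
Fix $k\geq1$. Let $X_{n}\dto N(0,I_{k})$, let $v_{n}\in\R^{k}$ be any nonrandom sequence, and let $\hat v_{n}-v_{n}=o_{p}(1+\norm{v_{n}})$. Then
\[
F_{k}\big(\norm{X_{n}+\hat v_{n}};\norm{\hat v_{n}}\big)\dto U(0,1).
\]
\end{lemma}

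\begin{proof}
For $x\in\R^{k}$ and nonzero $(a,u)\in\R\times\R^{k}$, define the nonrandom functions
\[
q_{a,u}(x)=a\norm{x}^{2}+2u'x,\qquad \Psi(x,a,u)=\Prob{q_{a,u}(G)\leq q_{a,u}(x)}.
\]
Each level set of $q_{a,u}$ lies in a sphere or a hyperplane, and so has Gaussian measure zero. Hence $\Psi$ is jointly continuous, by dominated convergence, and $\Psi(X,a,u)\sim U(0,1)$ for $X\sim N(0,I_{k})$, by the probability integral transform.

Let $a_{n}=1/(1+\norm{v_{n}})$. Expanding the squares and multiplying by $a_{n}$ gives
\[
F_{k}\big(\norm{X_{n}+\hat v_{n}};\norm{\hat v_{n}}\big)=\Psi(X_{n},a_{n},a_{n}\hat v_{n}).
\]
The points $(a_{n},a_{n}v_{n})$ lie in the compact set $\{(a,u):|a|+\norm{u}=1\}$, and $a_{n}(\hat v_{n}-v_{n})\pto0$. So every subsequence has a further subsequence along which $(a_{n},a_{n}\hat v_{n})$ converges in probability to a nonzero constant $(a,u)$. Along it, the continuous mapping theorem gives $\Psi(X_{n},a_{n},a_{n}\hat v_{n})\dto\Psi(X,a,u)\sim U(0,1)$.
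\end{proof}

\begin{lemma}\label{lem:miss}
Let $T_{n}\dto N(0,1)$, let $d_{n}\in\R$ and $0\leq\e_{n}\to0$ be nonrandom, and suppose that on events $E_{n}$,
\[
|\hat d_{n}|\leq\hat b_{n},\qquad|\hat d_{n}-d_{n}|\leq\e_{n}(1+|d_{n}|+\hat b_{n}).
\]
Then $B_{n}=E_{n}\cap\{|T_{n}+\hat d_{n}|>\cv(\hat b_{n})\}$ satisfies $\limsup\mathbb{P}(B_{n})\leq\alpha$.
\end{lemma}

\begin{proof}
Since $|G+b|\geq G+b$, one has $\cv(b)\geq b+z_{1-\alpha}$. On $B_{n}$, therefore,
\[
\hat b_{n}\leq|z_{1-\alpha}|+|T_{n}|+|d_{n}|+|\hat d_{n}-d_{n}|.
\]
Substituting this into the second hypothesis gives, on $B_{n}$,
\[
(1-\e_{n})|\hat d_{n}-d_{n}|\leq\e_{n}\big(1+|z_{1-\alpha}|+|T_{n}|+2|d_{n}|\big).
\]
Let $\tilde d_{n}$ equal $\hat d_{n}$ on $B_{n}$ and $d_{n}$ elsewhere. Then $\tilde d_{n}-d_{n}=o_{p}(1+|d_{n}|)$, so Lemma \ref{lem:pivot} gives
\[
U_{n}=F_{1}\big(|T_{n}+\tilde d_{n}|;|\tilde d_{n}|\big)\dto U(0,1).
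\]
On $B_{n}$, monotonicity of $F_{1}$ in each argument gives $U_{n}\geq F_{1}(\cv(\hat b_{n});\hat b_{n})=1-\alpha$. Hence $\mathbb{P}(B_{n})\leq\Prob{U_{n}\geq1-\alpha}\to\alpha$.
\end{proof}

\section{Large-$K$ Asymptotics}\label{app:largeK}

Vilfort (2026, Appendix G) extends the coverage result to $K=K_{n}$ under additional high-level conditions. Lemma \ref{lem:miss} does not involve $K$, so it replaces the case analysis for the CI there as well. I include the UCB step for completeness. When $K\to\infty$ it follows the original argument, and I claim no simplification of that step.

Let $k=K-1$, $h=\sqrt{n}\,H_{\Sigma}(\theta)$, and $\bar b=\hat h\hat D/\hsigma$, and let $\rho$ be the operator norm of $\Sigma^{-1/2}\hSigma\Sigma^{-1/2}-I$. Keep the notation \eqref{eq:Td}. The hypotheses below are among the conditions of that appendix.

\begin{proposition}
Let Assumption \ref{ass:CLT} and condition \eqref{eq:contain} hold with $K=K_{n}$, and let $\Sigma$ have bounded condition number. Suppose that, along every sequence of distributions and targets:
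\begin{enumerate}
\item[(a)] $\sqrt{K}\rho\pto0$, $\norm{Z}_{\Sigma^{-1}}=O_{p}(\sqrt{K})$, and $T\dto N(0,1)$;
\item[(b)] $(nH_{\Sigma}^{2}(\htheta)-k-h^{2})/\sqrt{2k+4h^{2}}\dto N(0,1)$ on subsequences where $K\to\infty$;
\item[(c)] for the two-sided CI, $|\bar b-b|+|\hat d-d|=o_{p}(1+b)$ for a nonrandom sequence $b\geq0$.
\end{enumerate}
Then the conclusions of Propositions \ref{prop:UCB} and \ref{prop:CI} hold.
\end{proposition}

\begin{proof}
For the UCB, it suffices to show $F_{k}(R;\hat h)\dto U(0,1)$ on subsequences where $K$ is constant or diverges. If $K$ is constant, divide $(\theta,\htheta)$ by $\norm{\Sigma}^{1/2}$ and $(\Sigma,\hSigma)$ by $\norm{\Sigma}$. This leaves $(R,\hat h)$ unchanged, and Appendix \ref{app:UCB} applies.

Suppose $K\to\infty$, and let $Q$ and $\hat Q$ be the matrices of the quadratic forms $H_{\Sigma}^{2}$ and $H_{\hSigma}^{2}$. When $\rho\leq1/2$, their definitions as minima give $(1+\rho)^{-1}Q\preceq\hat Q\preceq(1-\rho)^{-1}Q$, and hence $|x'(\hat Q-Q)y|\leq2\rho H_{\Sigma}(x)H_{\Sigma}(y)$. Thus $|\hat h^{2}-h^{2}|\leq2\rho h^{2}$ and, by (a),
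\[
\big|(R^{2}-\hat h^{2})-(nH_{\Sigma}^{2}(\htheta)-h^{2})\big|\leq2\rho\big(H_{\Sigma}^{2}(Z)+2hH_{\Sigma}(Z)\big)=o_{p}(\sqrt{K}+h).
\]
By (b), $Y=(R^{2}-k-\hat h^{2})/(2k+4\hat h^{2})^{1/2}\dto N(0,1)$. Taking all coordinates of $v$ equal to $m=\eta/\sqrt{k}$ writes $\norm{G+v}^{2}$ as a sum of $k$ independent copies of $(G_{1}+m)^{2}$, whose standardized third absolute moment is bounded in $m$. By the Berry--Esseen theorem, the CDF of the standardized sum is within $O(k^{-1/2})$ of $\Phi$, uniformly in $\eta$. Hence $F_{k}(R;\hat h)=\Phi(Y)+O(k^{-1/2})\dto U(0,1)$.

For the CI, let $E=\{\hat h\leq\teta,\ \lambda\in\hL\}$. Then $\limsup\mathbb{P}(E^{c})\leq\beta$, and $|\hat d|\leq\bar b\leq\hat b$ on $E$ by \eqref{eq:CS}. The one-sided results follow as in Appendix \ref{app:CI}. Under (c), $(1+\bar b)/(1+b)\pto1$, so for some $\e_{n}\to0$ the event $\{|\hat d-d|\leq\e_{n}(1+\bar b)\}$ has probability tending to one. Intersect $E$ with this event and apply Lemma \ref{lem:miss}.
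\end{proof}

\end{document}
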